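\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{restated}[1]{\par\bigskip\noindent\textbf{#1.}\itshape}{\par\medskip}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
\textbf{\Large Sharp Policy Improvement Bounds for Non-stationary\\[4pt] and Varying-discounting Markov Decision Processes}

\vspace{0.8cc}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Trust region methods replace the value of a new policy by a surrogate computed under the old policy, and their guarantees depend on the error of this replacement.
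For Non-stationary and Varying-discounting Markov Decision Processes (NVMDPs), Chen and Allen bound the error by a constant times the squared total variation distance at the worst state, under an extra assumption on the discount rates.
We remove that assumption and replace the bound by the exact worst-case error.
Our main result dispenses with the worst state altogether.
For a broad class of $f$-divergences, the error is at most $C_f$ times the divergence accumulated along trajectories of the old policy, weighted by the range of attainable state-values, where
$C_f = \exp(-\int_0^1 \log|f'(w)|\,dw)$.
The constant does not depend on the horizon, and it is the smallest such constant for every $f$ in the class.
It equals $e$ for the squared Hellinger distance, $e/2$ for the Pearson divergence, $1$ for total variation, and $1$ or $1.781\ldots$ for the two directions of the Kullback--Leibler divergence.
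Moreover, up to a universal factor, the squared Hellinger distance is the smallest state-wise penalty of any kind that admits such a bound.
The results also improve the known bounds for classic discounted MDPs and for finite-horizon language model training.

\vspace{0.95cc}
\noindent{\it Key words}: Markov Decision Processes, varying discounting, TRPO, $f$-divergences, sharp martingale inequalities
\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), as presented by Sutton and Barto \cite{Sutton}, an agent uses the experience gathered under its current policy to find a better one.
Changing the policy also changes which states are visited, so this experience describes the new policy only approximately.
Trust Region Policy Optimization (TRPO) \cite{TRPO} and Proximal Policy Optimization \cite{PPO} therefore work with a \textit{surrogate}, in which states are drawn under the old policy $\pi$ and actions under the new policy $\pi'$.
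We call the true improvement minus the surrogate the \textbf{surrogate error}.
A \textbf{policy improvement bound} controls this error by a divergence between the two policies, and so tells us how heavily an update must be penalized to be safe.

Existing bounds fall into two groups, according to whether the divergence is maximized or averaged over states.

\subsection{Worst-state Bounds}

Let $\alpha$ be the largest total variation (TV) distance between the action distributions of $\pi$ and $\pi'$.
Building on Kakade and Langford \cite{Kakade}, Pirotta et al.\ \cite{Pirotta} and Schulman et al.\ \cite{TRPO} show that the error is $O(\alpha^2)$ in a \textbf{classic MDP}, that is, a finite stationary Markov Decision Process with a fixed discount rate $\gamma < 1$.
In 2025, Chen and Allen \cite[Theorem 4.4]{NVMDP} extend this bound to NVMDPs, whose dynamics vary with time and whose discount rates $\gamma_j(s,a,s')$ may exceed $1$.
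Besides the standing assumptions of their framework, they require
\begin{equation}\label{extra}
\sup_{t \ge 0} \ \sum_{i=t}^\infty (i-t) \prod_{j=t+1}^i \max_{s,a,s'} \gamma_j(s,a,s') < \infty \ .
\end{equation}
This is the theorem that we improve.

For language models with response length $T$, the dependence on the horizon is the main concern.
If the Kullback--Leibler (KL) divergence is at most $\delta$ at every state, the classical argument gives an error of $O(T^2\delta)$.
Li et al.\ \cite{TRM} reduce this to $O(T^{3/2}\delta)$ and give several refinements, each of which retains a maximum over states.
Mao et al.\ \cite{Mao} consider position-dependent thresholds, and Cai et al.\ \cite{Cai} transfer the TRPO bound to worst-state $f$-divergences.

\subsection{Averaged Bounds}\label{sec:avg-prior}

Implementations can estimate only averages over visited states.
Achiam et al.\ \cite{CPO} and Qi et al.\ \cite{DPPO} bound the error by the averaged TV distance, which is of first order in the policy change.
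Lascu et al.\ \cite{Lascu} obtain the averaged squared TV distance, at the price of a factor $(1-\gamma)^{-3}$ and a concentrability coefficient.

The closest earlier work is that of Vaswani et al.\ \cite{Vaswani} and, more recently, Gurucharan et al.\ \cite{MIAPO}.
Both bound the improvement from below by a logarithmic surrogate minus a multiple of the averaged $\KL(\pi\|\pi')$.
Since $x \log w \ge x(w-1) - |x|(w-1-\log w)$, their results imply a one-sided bound of order $(1-\gamma)^{-2}$ for the TRPO surrogate with this divergence, and we do not claim that case as new.
Their arguments rely on the logarithm, and the penalty is infinite as soon as $\pi'$ discards an action that $\pi$ uses.
For the opposite direction $\KL(\pi'\|\pi)$, the coefficient in \cite{Vaswani} is larger by a factor of order $|A|(1-\gamma)^{-2}$, where $|A|$ is the number of actions.

These results raise two questions.
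Which averaged divergences control the surrogate error with no loss in the horizon, and what is the correct coefficient for each of them?

\subsection{Our Contributions}

We answer both questions, and we also determine the exact worst-state bound.
The main text contains statements and discussion, and \textbf{the proofs are collected in Appendix \ref{sec:proofs}}.

\begin{itemize}
\setlength{\itemsep}{0pt}
\item[$\square$] We bound the absolute surrogate error by an $f$-divergence averaged under the old policy, with an explicit horizon-free constant $C_f$ (Theorem \ref{thm:main}).
No worst-state, support or concentrability condition is needed.

\item[$\square$] We prove that $C_f$ is optimal for every divergence covered, even if only the lower bound on the improvement is wanted (Theorem \ref{thm:sharp}).

\item[$\square$] We prove that every valid state-wise penalty is at least $1/21$ of the squared Hellinger distance (Theorem \ref{thm:minimal}), while $e$ times that distance is valid.

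\item[$\square$] We compute the exact worst-case error for every TV radius $\alpha$ (Theorem \ref{thm:tv}).
This implies the theorem of Chen and Allen without Condition \eqref{extra} and under weaker standing assumptions.

\item[$\square$] We specialize the results in Section \ref{sec:special}.
In classic MDPs, the safe step size of \cite{Vaswani} for the penalty $\KL(\pi'\|\pi)$ grows from order $(1-\gamma)^3/|A|$ to order $1-\gamma$.
In finite-horizon MDPs, our Hellinger bound can be smaller than all the bounds of \cite{TRM, DPPO} by a factor of order $\sqrt{T}$.
\end{itemize}


\section{The NVMDP framework}

We use the model of Chen and Allen \cite{NVMDP}.
Because our assumptions are weaker than theirs, we re-derive the few basic facts that we need.

\subsection{Fundamentals}

The state space $S$ and the action space $A$ are finite.
At time $t$, action $a$ in state $s$ yields an average reward $\bar r_t(s,a)$ and leads to $s'$ with probability $p_t(s'|s,a)$.
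This transition carries a discount rate $\gamma_{t+1}(s,a,s') \ge 0$.
A policy $\sigma = (\sigma_0, \sigma_1, \ldots)$ is a sequence of sub-policies $\sigma_t : S \to \mathrm{Dist}(A)$.
Write
\begin{equation*}
\Gamma_{t,i} = \prod_{j=t+1}^i \gamma_j(s_{j-1}, a_{j-1}, s_j) \ , \qquad
J_{t+1}(s,a,s') = \gamma_{t+1}(s,a,s')\, p_t(s'|s,a) \ ,
\end{equation*}
with $\Gamma_{t,t} = 1$, and let $(J_{t+1}v)(s,a) = \sum_{s'} J_{t+1}(s,a,s')v(s')$.
Two assumptions are in force throughout.

\begin{assumption}\label{asm:reward}
$|\bar r_t(s,a)| \le R_B$ for all $t, s, a$.
\end{assumption}

\begin{assumption}\label{asm:gamma}
For some $\Gamma_B > 1$, $\ \E^\sigma[\sum_{i \ge t} \Gamma_{t,i} \mid s_t = s] \le \Gamma_B$ for all $\sigma, t, s$.
\end{assumption}

Assumption 2.3 of \cite{NVMDP} imposes the latter bound on every trajectory, whereas we impose it only in expectation.
We also omit their Assumption 2.4, that $\prod_j \max_{s,a,s'}\gamma_j(s,a,s')$ tends to $0$.
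For example, two states visited alternately with discount rates $2$ and $1/4$ satisfy Assumption \ref{asm:gamma} with $\Gamma_B = 6$, but violate both that requirement and Condition \eqref{extra}.

The state-values, action-values and advantages are
\begin{equation*}
V^\sigma_t(s) = \E^\sigma\Big[\sum_{i \ge t} \Gamma_{t,i}\, \bar r_i(s_i,a_i) \Bigm| s_t = s\Big] \ , \quad
Q^\sigma_t = \bar r_t + J_{t+1}V^\sigma_{t+1} \ , \quad
A^\sigma_t = Q^\sigma_t - V^\sigma_t \ .
\end{equation*}
Conditioning on the first transition gives $V^\sigma_t(s) = \sum_a \sigma_t(a|s) Q^\sigma_t(s,a)$.
Let $V^+_t(s) = \sup_\sigma V^\sigma_t(s)$ and $V^-_t(s) = \inf_\sigma V^\sigma_t(s)$, and let $Q^\pm_t = \bar r_t + J_{t+1}V^\pm_{t+1}$.
The \textbf{value range}
\begin{equation*}
\Delta_t(s) = V^+_t(s) - V^-_t(s) \le 2R_B\Gamma_B
\end{equation*}
measures how much the remaining decisions can matter.

\begin{lemma}\label{lem:basic}
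Let $\beta = 1 - 1/\Gamma_B$. Then: \\
(1) there are functions $h_t : S \to [1,\Gamma_B]$ with $h_t(s) \ge 1 + (J_{t+1}h_{t+1})(s,a)$ for all $t,s,a$. \\
(2) $\E^\sigma[\Gamma_{t,i} \mid s_t = s] \le \Gamma_B \beta^{i-t}$ for all $\sigma$, $s$ and $i \ge t$. \\
(3) $V^+_t(s) = \max_a Q^+_t(s,a)$ and $V^-_t(s) = \min_a Q^-_t(s,a)$.
\end{lemma}

\subsection{The Surrogate Error}

The surrogate, called the policy advantage function in \cite{NVMDP}, and its error are
\begin{align}
D^{\pi,\pi'}_t(s) &= \sum_{i \ge t} \E^\pi\Big[\Gamma_{t,i} \sum_a \pi'_i(a|s_i) A^\pi_i(s_i,a) \Bigm| s_t = s\Big] \ , \label{surrogate} \\
\Err^{\pi,\pi'}_t(s) &= V^{\pi'}_t(s) - V^\pi_t(s) - D^{\pi,\pi'}_t(s) \ . \notag
\end{align}
We write $D$ and $\Err$ when the arguments are clear.
Let $\pi^{(i)}$ be the policy that uses $\pi'_i$ at time $i$ and follows $\pi$ at all other times.

\begin{lemma}\label{lem:hybrid}
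$D^{\pi,\pi'}_t(s) = \sum_{i \ge t} \big(V^{\pi^{(i)}}_t(s) - V^\pi_t(s)\big)$, and the series converges absolutely.
\end{lemma}

By Lemma \ref{lem:hybrid}, the error depends on the NVMDP only through the map $\sigma \mapsto V^\sigma_t(s)$.
Both of our upper bounds use this fact to replace the NVMDP by a simpler process.


\section{Policy Improvement with Averaged Divergences}

A related phenomenon is known in information theory.
Foster et al.\ \cite{Foster}, building on Jayram \cite{Jayram}, bound the squared Hellinger distance between two trajectory laws by a universal constant times the expected sum of the step-wise distances.
That inequality controls $V^{\pi'} - V^\pi$ by the square root of the sum.
Here we control the remainder after the surrogate is subtracted, by the sum itself and with the optimal constant.

\subsection{Admissible Divergences}

For a convex function $f$ with $f(1) = 0$ and for $p, q \in \mathrm{Dist}(A)$, let
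\begin{equation*}
d_f(q\|p) = \sum_a p(a) f\big(q(a)/p(a)\big) \ .
\end{equation*}
As usual, $f(0) = f(0+)$, a term with $p(a) = 0$ equals $q(a)\lim_{w \to \infty} f(w)/w$, and $0 \cdot \infty = 0$.
The function $d_f$ is jointly convex in $(p,q)$.
We call $f$ \textbf{admissible} if $f(w) = (1-w)^+$, which gives the TV distance, or if $f$ satisfies the following:

\begin{assumption}\label{asm:f}
$f \in C^2(0,\infty)$, $f(1) = f'(1) = 0$ and $f'' > 0$.
Moreover, $f''(w)$ is non-increasing on $(0,1]$, and $w^2 f''(w)$ is non-decreasing on $(0,\infty)$.
\end{assumption}

This covers the power divergences, with $f''(w)$ proportional to $w^{-k}$ for $0 \le k \le 2$, as well as the Jensen--Shannon divergence and all positive combinations of these.
For admissible $f$, define
\begin{equation}\label{Cf}
C_f = \exp\Big(-\int_0^1 \log|f'(w)|\,dw\Big) \ .
\end{equation}
The integral converges absolutely, because Assumption \ref{asm:f} gives $f''(1)(1-w) \le |f'(w)| \le f''(1)(1-w)/w$ on $(0,1)$.
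Table \ref{tbl} lists the main examples, where $\gamma_E$ is Euler's constant.

\begin{table}[htbp]
\centering
\caption{Optimal Penalty Coefficients ($p$: old policy, $q$: new policy)}\label{tbl}
\medskip
\begin{tabular}{llcc}
\toprule
\textbf{Divergence} & $f(w)$ & $\int_0^1 \log|f'|$ & $C_f$ \\
\midrule
$H^2(p,q) = \sum_a (\sqrt{p(a)} - \sqrt{q(a)})^2$ & $(\sqrt w - 1)^2$ & $-1$ & $e$ \\
$\KL(q\|p)$ & $w\log w - w + 1$ & $-\gamma_E$ & $e^{\gamma_E} \approx 1.781$ \\
$\KL(p\|q)$ & $w - 1 - \log w$ & $0$ & $1$ \\
$\chi^2(q\|p)$ & $(w-1)^2$ & $\log 2 - 1$ & $e/2$ \\
$\TV(p,q)$ & $(1-w)^+$ & $0$ & $1$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Policy Improvement Bound}

For a terminal reward, the surrogate error compares a product of likelihood ratios with its linearization (see Qi et al.\ \cite{DPPO}).
The next lemma bounds this difference along every path.
Its proof follows the special function method of Burkholder \cite{Burkholder}, in the pathwise form used by Acciaio et al.\ \cite{Acciaio} for Doob's inequalities.
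The new ingredient is the special function itself.

\begin{lemma}\label{lem:path}
For admissible $f$, there are real functions $\theta_k = \theta_k(w_1, \ldots, w_{k-1})$ such that, for all $n \ge 1$ and $w_1, \ldots, w_n > 0$,
\begin{equation}\label{path}
\Big(\prod_{k=1}^n w_k - 1 - \sum_{k=1}^n (w_k - 1)\Big)^+ \le \sum_{k=1}^n \theta_k \cdot (w_k - 1) + C_f \sum_{k=1}^n f(w_k) \ .
\end{equation}
\end{lemma}

When the $w_k$ are successive likelihood ratios, the first sum on the right has mean zero.
This leads to our main result, stated in terms of the \textbf{accumulated divergence}
\begin{equation}\label{Bf}
B_f = \E^\pi\Big[\sum_{i \ge t} \Gamma_{t,i}\, \Delta_i(s_i)\, d_f\big(\pi'_i(\cdot|s_i) \,\big\|\, \pi_i(\cdot|s_i)\big) \Bigm| s_t = s\Big] \ .
\end{equation}

\begin{theorem}\label{thm:main}
For every NVMDP, admissible $f$, policies $\pi, \pi'$, time $t$ and state $s$,
\begin{equation}\label{main}
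\big|V^{\pi'}_t(s) - V^\pi_t(s) - D^{\pi,\pi'}_t(s)\big| \le C_f B_f \ .
\end{equation}
\end{theorem}

Both $D$ and $B_f$ are expectations over states visited by the old policy, and both vanish at $\pi' = \pi$.
Hence maximizing $D - C_f B_f$ over any policy class that contains $\pi$ never decreases $V_t(s)$.
The same holds after averaging over a start distribution, or after replacing $\Delta_i(s_i)$ by an upper bound such as $2R_B\Gamma_B$.

\subsection{Optimality of the Bound}

The coefficient in Equation \eqref{Cf} cannot be lowered.

\begin{theorem}\label{thm:sharp}
For every admissible $f$ and every $C < C_f$, there are a finite-horizon NVMDP with two states and two actions, and policies $\pi, \pi'$, such that $0 < B_f < \infty$ and $\Err < -C B_f$.
\end{theorem}

In these examples the worst-state TV distance can be made arbitrarily small, so an additional TV trust region does not lower the coefficient either.
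One may still ask whether some other penalty, not necessarily an $f$-divergence, could be much smaller than those in Table \ref{tbl}.
The following theorem rules this out.

\begin{theorem}\label{thm:minimal}
Let $\varphi : \mathrm{Dist}(A)^2 \to [0,\infty]$, and define $B_\varphi$ by Equation \eqref{Bf} with $\varphi(p,q)$ in place of $d_f(q\|p)$.
If $\Err \ge -B_\varphi$ for all finite-horizon NVMDPs with action space $A$ and all pairs of policies, then $\varphi(p,q) \ge H^2(p,q)/21$ for all $p, q$.
\end{theorem}

In particular, no horizon-free multiple of $\TV^2$ is a valid averaged penalty, since $\TV^2/H^2$ can be arbitrarily small.


\section{Policy Improvement with Worst-state Total Variation}

We now return to the quantity used by Chen and Allen,
\begin{equation*}
\alpha_t(\pi,\pi') = \sup_{j \ge t,\, x \in S} \TV\big(\pi_j(\cdot|x), \pi'_j(\cdot|x)\big) \ .
\end{equation*}
The coupling argument of \cite{Kakade, TRPO} writes the two policies as mixtures with a common component.
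We use the same decomposition, but keep all cancellations among the resulting terms.
Lobel and Parr \cite{Lobel} obtain a tight result of a similar kind for the simulation lemma, which is a first-order bound.

\begin{lemma}\label{lem:affine}
Let $F(\sigma_1, \ldots, \sigma_n)$ be affine in each of $n$ sub-policies, with values in an interval of length $L$.
If $\TV(\pi_i(\cdot|x), \pi'_i(\cdot|x)) \le \alpha \le 1$ for all $i, x$, then
\begin{equation}\label{affine}
\Big|F(\pi') - F(\pi) - \sum_{i=1}^n \big(F(\pi^{(i)}) - F(\pi)\big)\Big| \le L\, n\alpha\big(1 - (1-\alpha)^{n-1}\big) \ .
\end{equation}
\end{lemma}

To apply the lemma, we convert the varying discount rates into a fixed one by the similarity transformation of Veinott \cite{Veinott}.

\begin{theorem}\label{thm:tv}
In every NVMDP, if $\alpha_t(\pi,\pi') \le \alpha \le 1$, then
\begin{equation}\label{tv}
\big|\Err^{\pi,\pi'}_t(s)\big| \le 2R_B\Gamma_B^2\, \alpha \Big(1 - \frac{1}{(1 + (\Gamma_B - 1)\alpha)^2}\Big) \ .
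\end{equation}
For all $R_B$, $\Gamma_B$ and $\alpha$, equality is attained by stationary policies in a classic MDP with six states, three actions and $\gamma = 1 - 1/\Gamma_B$.
\end{theorem}

Since $1 - (1+x)^{-2} \le 2x$ for $x \ge 0$, Theorem 4.4 of \cite{NVMDP} holds without Condition \eqref{extra}, in the form
\begin{equation*}
|\Err| \le 4R_B\Gamma_B^2(\Gamma_B - 1)\, \alpha_t^2(\pi,\pi') \ .
\end{equation*}
Letting $\alpha \to 0$ shows that this is the best constant in terms of $R_B$ and $\Gamma_B$.
For classic MDPs, a quadratic bound of this form goes back to Pirotta et al.\ \cite{Pirotta}.
Inequality \eqref{tv} is strictly smaller than the quadratic bound for every $\alpha > 0$, and it grows only linearly in $\alpha$ once $\alpha \gg 1/\Gamma_B$.
The theorem also shows that, for given $R_B$ and $\Gamma_B$, non-stationarity and discount rates above $1$ do not make the worst case any worse.


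\section{Special Cases}\label{sec:special}

\subsection{Classic MDPs}

Let $\rho^\pi(x) = (1-\gamma)\sum_{i \ge 0} \gamma^i P^\pi(s_i = x \mid s_0 = s)$ be the normalized discounted state distribution.

\begin{corollary}\label{cor:classic}
In a classic MDP with rewards in $[0,1]$, stationary policies satisfy
\begin{equation}\label{classic}
\big|\Err^{\pi,\pi'}_0(s)\big| \le \frac{C_f}{(1-\gamma)^2} \E_{x \sim \rho^\pi}\big[d_f\big(\pi'(\cdot|x) \,\|\, \pi(\cdot|x)\big)\big]
\end{equation}
for every admissible $f$.
For either sign of the error, no constant smaller than $C_f$ works for all $\gamma < 1$.
\end{corollary}

Consider the mirror ascent objective $D - \frac{1}{\eta(1-\gamma)}\E_{\rho^\pi}[\KL(\pi'\|\pi)]$ with step size $\eta$.
Vaswani et al.\ \cite{Vaswani} prove that it bounds the improvement from below if $\eta \le (1-\gamma)^3/(2\gamma|A|)$.
By Corollary \ref{cor:classic}, it does so if
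\begin{equation*}
\eta \le e^{-\gamma_E}(1-\gamma) \approx 0.561\,(1-\gamma) \ ,
\end{equation*}
and the factor $e^{-\gamma_E}$ cannot be increased.

\subsection{Finite-horizon MDPs}

By a \textbf{$T$-step task} we mean an NVMDP with $\gamma_j = 1$ for $j < T$ and $\gamma_j = 0$ for $j \ge T$, whose only reward lies in $[0,1]$ and is paid at time $T-1$.
Language model generation is the case where the state is the text produced so far.

\begin{corollary}\label{cor:finite}
In a $T$-step task started at time $0$: \\
(1) $|\Err| \le C_f \E^\pi\big[\sum_{i < T} d_f(\pi'_i(\cdot|s_i) \,\|\, \pi_i(\cdot|s_i))\big]$ for every admissible $f$. \\
(2) the largest possible $|\Err|$ subject to $\alpha_0(\pi,\pi') \le \alpha \le 1$ is $T\alpha(1 - (1-\alpha)^{T-1})$. \\
(3) if $\KL(\pi_i(\cdot|x)\|\pi'_i(\cdot|x)) \le \delta$ for all $i, x$, then $|\Err| \le T\delta$.
There are examples in which $|\Err|/(T\delta) \to \sqrt{2/(\pi e)} \approx 0.484$ as first $\delta \to 0$ and then $T \to \infty$.
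\end{corollary}

Part (3) shows that the correct order is $T\delta$, in place of the $T^{3/2}\delta$ of Li et al.\ \cite{TRM}.
In their numerical example, $T = 4096$, $\delta = 10^{-4}$, and the sequence-level KL divergence is $0.01$.
Their best bound there is $4.1$, while part (1) gives $0.01$.
As noted in Section \ref{sec:avg-prior}, a one-sided KL bound of this order can also be derived from logarithmic surrogates.
For total variation, part (1) halves the averaged bound of Qi et al.\ \cite{DPPO}, even after the rewards in their bound are centered.

The Hellinger bound remains useful where the KL and TV bounds both fail.
Suppose that each policy discards a rare action used by the other, as can happen under truncated sampling.
At every state, let
\begin{equation*}
\pi = \big(\tfrac{1-\varepsilon^2}{2},\ \tfrac{1-\varepsilon^2}{2},\ \varepsilon^2,\ 0\big) \ , \qquad
\pi' = \big(\tfrac{(1-\varepsilon^2)(1+\varepsilon)}{2},\ \tfrac{(1-\varepsilon^2)(1-\varepsilon)}{2},\ 0,\ \varepsilon^2\big) \ .
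\end{equation*}
Both KL divergences are infinite, the TV distance is of order $\varepsilon$, and $2\varepsilon^2 \le H^2 \le 3\varepsilon^2$.
Take $\varepsilon^2 = c/T$ for a small fixed $c > 0$.
The error bounds of \cite{TRM, DPPO} then grow at least like $\sqrt T$, whereas part (1) gives $|\Err| \le 3ec$ for every $T$.


\section{Conclusions and Future Work}

We have bounded the TRPO surrogate error in NVMDPs by divergences averaged under the old policy, and identified the optimal horizon-free coefficient for every admissible divergence.
The squared Hellinger distance is the smallest valid penalty up to a universal factor.
We have also found the exact worst-case error under a worst-state TV constraint, which removes the extra discount assumption from the theorem of Chen and Allen.

Our optimality statements concern worst cases.
On a particular instance, a bound that uses other information, such as small advantages, may be smaller than ours.
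We have not determined the best averaged coefficient for a fixed horizon or a fixed discount rate.
The effect of estimating $D$ and $B_f$ from samples, and the empirical performance of the resulting updates, also remain to be studied.


\appendix
\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

\begin{restated}{Lemma \ref{lem:basic}}
(1) There are $h_t : S \to [1,\Gamma_B]$ with $h_t \ge 1 + J_{t+1}h_{t+1}$.
(2) $\E^\sigma[\Gamma_{t,i} \mid s_t = s] \le \Gamma_B\beta^{i-t}$.
(3) $V^+_t = \max_a Q^+_t$ and $V^-_t = \min_a Q^-_t$.
\end{restated}

\noindent\textbf{Proof:}
Let $h^N_N = 0$ and $h^N_t(s) = 1 + \max_a (J_{t+1}h^N_{t+1})(s,a)$ for $t < N$.
Then $h^N_t(s)$ is the expectation of $\sum_{i=t}^{N-1}\Gamma_{t,i}$ under a policy that selects maximizing actions, so it lies in $[1,\Gamma_B]$.
It is non-decreasing in $N$, and its limit $h_t$ satisfies part (1).

By part (1), $J_{i+1}h_{i+1} \le h_i - 1 \le \beta h_i$.
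Hence $\E^\sigma[\Gamma_{t,i+1}h_{i+1}(s_{i+1})] \le \beta\E^\sigma[\Gamma_{t,i}h_i(s_i)]$.
Iterating and using $1 \le h_i \le \Gamma_B$ proves part (2).

By part (2), deleting the rewards from time $N$ onward changes $V^\sigma_t(s)$ by at most $R_B\Gamma_B^2\beta^{N-t}$, uniformly in $\sigma$.
The largest and smallest truncated values satisfy part (3) by backward induction.
Letting $N \to \infty$ completes the proof. $\blacksquare$

\begin{restated}{Lemma \ref{lem:hybrid}}
$D^{\pi,\pi'}_t(s) = \sum_{i \ge t} \big(V^{\pi^{(i)}}_t(s) - V^\pi_t(s)\big)$, and the series converges absolutely.
\end{restated}

\noindent\textbf{Proof:}
The policies $\pi^{(i)}$ and $\pi$ induce the same law up to $s_i$, and they agree after time $i$.
Thus
\begin{equation*}
V^{\pi^{(i)}}_t(s) - V^\pi_t(s) = \E^\pi\Big[\Gamma_{t,i}\Big(\sum_a \pi'_i(a|s_i)Q^\pi_i(s_i,a) - V^\pi_i(s_i)\Big) \Bigm| s_t = s\Big] \ ,
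\end{equation*}
which is the $i$-th term of Equation \eqref{surrogate}.
By Lemma \ref{lem:basic}, its absolute value is at most $2R_B\Gamma_B^2\beta^{i-t}$. $\blacksquare$

\bigskip
Before proving Lemma \ref{lem:path}, we construct the special function and establish two auxiliary lemmas.
Let $f$ satisfy Assumption \ref{asm:f}.
Put $c = C_f f$, $\kappa = c''(1)$, and $g = -c'$ on $(0,1]$.
Then $g$ is convex and strictly decreasing, $g(1) = 0$, and by Equation \eqref{Cf},
\begin{equation}\label{normal}
\int_0^1 \log g(v)\,dv = 0 \ .
\end{equation}
For $b \ge 0$, let $y(b)$ be the solution of $g(y) = b$ if $b < g(0+)$, and let $y(b) = 0$ otherwise.
The function $y$ is continuous and non-increasing, and $y(b) < 1$ for $b > 0$.
Define
\begin{equation*}
m(b) = \int_0^1 \big(b - g(v)\big)^+ dv \ , \qquad \log Z(b) = \int_0^1 \log^+ \frac{b}{g(v)}\,dv \ .
\end{equation*}
Both integrands are positive exactly for $v > y(b)$.
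Both integrals are continuous in $b$ and vanish at $b = 0$, and for $b > 0$,
\begin{equation}\label{derivs}
m'(b) = 1 - y(b) \ , \qquad \frac{Z'(b)}{Z(b)} = \frac{1 - y(b)}{b} \ .
\end{equation}
By Equation \eqref{normal} and dominated convergence,
\begin{equation}\label{slope}
\log\frac{Z(b)}{b} = \int_0^1 \log^+\frac{g(v)}{b}\,dv \longrightarrow 0 \quad (b \to \infty) \ .
\end{equation}
Therefore $Z$ is an increasing bijection from $[0,\infty)$ onto $[1,\infty)$.
Define $\Phi$ on $(0,\infty)$ by
\begin{equation*}
\Phi(z) = z - 1 - \log z \quad (0 < z \le 1) \ , \qquad \Phi(Z(b)) = m(b) \quad (b \ge 0) \ .
\end{equation*}
By Equation \eqref{derivs},
\begin{equation}\label{zphi}
z\Phi'(z) = b \quad \text{at } z = Z(b) \ .
\end{equation}
Thus $\Phi$ is $C^1$, it is $C^2$ away from $1$, and $\Phi(1) = \Phi'(1) = 0$.
Write $K(z) = z^2\Phi''(z)$ for $z \ne 1$.

\begin{lemma}\label{lem:phi}
(1) $\kappa \ge 1$, $K \le \kappa$, and $K$ is non-increasing on $(1,\infty)$. \\
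(2) $\Phi(z) \ge z - 1 - \log z$ for all $z > 0$. \\
(3) $\log Z(b) \ge 1 - y(b)$ for all $b > 0$.
\end{lemma}

\noindent\textbf{Proof:}
Let $z = Z(b) > 1$ and $y = y(b)$.
Differentiating Equation \eqref{zphi} and using Equation \eqref{derivs} gives $K(z) = by/(1-y)$.
This is $0$ if $y = 0$.
If $y > 0$, then $b = \int_y^1 c''(v)\,dv$, so
\begin{equation*}
K(z) = \frac{\int_y^1 \big(v^2c''(v)\big)\, v^{-2}\,dv}{\int_y^1 v^{-2}\,dv} \ .
\end{equation*}
This is an average of the non-decreasing function $v^2c''(v)$ over $[y,1]$.
Hence it is at most $\kappa$ and is non-decreasing in $y$.
It follows that $K$ is non-increasing on $(1,\infty)$.

By Equations \eqref{slope} and \eqref{zphi},
\begin{equation*}
\int_1^\infty K(x)\,x^{-2}\,dx = \lim_{z \to \infty}\Phi'(z) = 1 = \int_1^\infty x^{-2}\,dx \ .
\end{equation*}
Thus $\kappa \ge 1$.
Since $K = 1$ on $(0,1)$, part (1) is proven.

The last display says that $K$ has average $1$ on $(1,\infty)$ with weight $x^{-2}$.
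As $K$ is non-increasing, its average on $(1,z)$ is at least $1$.
Therefore $\Phi'(z) \ge 1 - 1/z$ for $z > 1$, and integration gives part (2).

For $y < v < 1$, convexity of $g$ gives $g(v) \le b(1-v)/(1-y)$.
This also holds when $y = 0$, because then $g(0+) \le b$.
Hence $\log Z(b) \ge \int_y^1 \log\frac{1-y}{1-v}\,dv = 1 - y$. $\blacksquare$

\begin{lemma}\label{lem:step}
For all $z, w > 0$, there exists $z' \in [zw,\, ze^{w-1}]$ such that
\begin{equation*}
\Phi(z') \le \Phi(z) + z\Phi'(z)(w-1) + c(w) \ .
\end{equation*}
\end{lemma}

\noindent\textbf{Proof:}
The interval is non-empty because $w \le e^{w-1}$.
Fix $z$, denote the right-hand side by $G(w)$, and let $\Psi(w) = G(w) - \Phi(zw)$.
Then $\Psi$ is $C^1$, and
\begin{equation}\label{psi}
\Psi(1) = \Psi'(1) = 0 \ , \qquad w^2\Psi''(w) = w^2c''(w) - K(zw) \quad (zw \ne 1) \ .
\end{equation}
By Assumption \ref{asm:f} and Lemma \ref{lem:phi}, $c'' \ge \kappa \ge 1$ on $(0,1]$.

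\textit{Case 1: $w \ge 1$.}
On $[1,\infty)$ we have $w^2c''(w) \ge \kappa \ge K(zw)$, so $\Psi$ is convex there.
By Equation \eqref{psi}, $\Psi(w) \ge 0$.
Take $z' = zw$.

\textit{Case 2: $w < 1$ and $z \le 1$.}
Take $z' = ze^{w-1} \le 1$. Then
\begin{equation*}
\Phi(z') - \Phi(z) - z\Phi'(z)(w-1) = z(e^{w-1} - w) \le \tfrac12(1-w)^2 \le c(w) \ .
\end{equation*}

\textit{Case 3: $z > 1$ and $w \le 1/z$.}
Write $z = Z(b)$, $y = y(b)$ and $u = (y-w)^+$.
By Equation \eqref{zphi},
\begin{equation}\label{Gpos}
G(w) = \int_0^1 \big(b - g(v)\big)^+ dv + \int_w^1 \big(g(v) - b\big)\,dv \ge \int_w^1 \big(g(v) - b\big)^+ dv \ge \tfrac12 u^2 \ .
\end{equation}
The last step is trivial if $w \ge y$.
Otherwise $g(y) = b$, and $c'' \ge 1$ gives $g(v) - b \ge y - v$ on $[w,y]$.

Take $z' = \min\{1, ze^{w-1}\}$, which lies in the required interval since $zw \le 1$.
By part (3) of Lemma \ref{lem:phi}, $\log z + w - 1 \ge w - y$, so $-u \le \log z' \le 0$.
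Since $e^x - 1 - x \le x^2/2$ for $x \le 0$, we obtain $\Phi(z') \le u^2/2 \le G(w)$.

\textit{Case 4: $z > 1$ and $1/z < w < 1$.}
By Equation \eqref{psi} and Lemma \ref{lem:phi}, $w^2\Psi''(w)$ is non-decreasing on $(1/z, 1)$.
Hence, for some $w_0 \in [1/z, 1]$, $\Psi$ is concave on $[1/z, w_0]$ and convex on $[w_0, 1]$.
On the second interval, $\Psi \ge 0$ because $\Psi(1) = \Psi'(1) = 0$.
By Inequality \eqref{Gpos}, $\Psi(1/z) = G(1/z) \ge 0$.
Thus $\Psi$ is non-negative at both ends of the first interval, and by concavity throughout it.
Take $z' = zw$. $\blacksquare$

\begin{restated}{Lemma \ref{lem:path}}
For admissible $f$, there are functions $\theta_k(w_1, \ldots, w_{k-1})$ such that Inequality \eqref{path} holds for all $w_1, \ldots, w_n > 0$.
\end{restated}

\noindent\textbf{Proof:}
Let $W_k = w_1 \cdots w_k$, $W_0 = 1$ and $X = W_n - 1 - \sum_k (w_k - 1)$.

For $f(w) = (1-w)^+$, take $\theta_k = W_{k-1}$.
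The right-hand side of Inequality \eqref{path} becomes $W_n - 1 + \sum_k (1-w_k)^+$, which is at least $X$.
It is also non-negative, because $W_n \ge \prod_k \min\{w_k,1\} \ge 1 - \sum_k (1-w_k)^+$.

Under Assumption \ref{asm:f}, let $z_0 = 1$, and let $z_k$ be the point chosen in Lemma \ref{lem:step} for the pair $(z_{k-1}, w_k)$.
By induction, $W_n \le z_n$ and $\log z_n \le \sum_k (w_k - 1)$.
Hence $X \le z_n - 1 - \log z_n$, and the latter quantity is non-negative.
By Lemma \ref{lem:phi} and Lemma \ref{lem:step},
\begin{equation*}
X^+ \le \Phi(z_n) \le \sum_{k=1}^n z_{k-1}\Phi'(z_{k-1})(w_k - 1) + \sum_{k=1}^n c(w_k) \ .
\end{equation*}
Take $\theta_k = z_{k-1}\Phi'(z_{k-1})$. $\blacksquare$

\begin{restated}{Theorem \ref{thm:main}}
For every NVMDP, admissible $f$, policies $\pi, \pi'$, time $t$ and state $s$, $\ |\Err^{\pi,\pi'}_t(s)| \le C_f B_f$.
\end{restated}

\noindent\textbf{Proof:}
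We may assume that $B_f < \infty$.
We may also assume that $\Delta_t(s) > 0$, since otherwise $\Err = 0$ by Lemma \ref{lem:hybrid}.

\textit{Step 1: truncation.}
Replace $\pi'_i$ by $\pi_i$ for all $i \ge N$.
This changes $V^{\pi'}_t(s)$ by at most $2R_B\Gamma_B^2\beta^{N-t}$, replaces $D$ by a partial sum of its series, and does not increase $B_f$.
By letting $N \to \infty$, it suffices to treat the case where $\pi'_i = \pi_i$ for all $i \ge N$, for some $N > t$.
In that case
\begin{equation*}
B_f = \sum_{i=t}^{N-1}\sum_x \omega_i(x)\,d_i(x) \ , \qquad \omega_i(x) = \Delta_i(x)\E^\pi[\Gamma_{t,i}\mathbf{1}\{s_i = x\} \mid s_t = s] \ ,
\end{equation*}
where $d_i(x) = d_f(\pi'_i(\cdot|x)\|\pi_i(\cdot|x))$.
Both $\Err$ and $\omega_i(x)$ are polynomials in the action probabilities at times $t, \ldots, N-1$.

\textit{Step 2: an undiscounted auxiliary process.}
The process starts at $(t,s)$.
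When it is at $(i,x)$ with $i < N$ and $\Delta_i(x) > 0$, and action $a$ is selected, it
\begin{itemize}
\setlength{\itemsep}{0pt}
\item stops with payoff $Y = 1$, with probability $\big(Q^-_i(x,a) - V^-_i(x)\big)/\Delta_i(x)$;
\item stops with payoff $Y = 0$, with probability $\big(V^+_i(x) - Q^+_i(x,a)\big)/\Delta_i(x)$;
\item moves to $(i+1, x')$, with probability $J_{i+1}(x,a,x')\Delta_{i+1}(x')/\Delta_i(x)$.
\end{itemize}
These numbers are non-negative by Lemma \ref{lem:basic}, and they sum to $1$ because $Q^+_i - Q^-_i = J_{i+1}\Delta_{i+1}$.
Pairs with zero value range are never entered.
If the process reaches $(N,x)$, it stops with payoff $Y = (V^\pi_N(x) - V^-_N(x))/\Delta_N(x) \in [0,1]$.
Denote its law and expectation under a policy $\sigma$ by $\widetilde P^\sigma$ and $\widetilde{\E}^\sigma$.

For every policy $\sigma$,
\begin{equation*}
V^\sigma_i(x) - V^-_i(x) = \sum_a \sigma_i(a|x)\Big(Q^-_i(x,a) - V^-_i(x) + \big(J_{i+1}(V^\sigma_{i+1} - V^-_{i+1})\big)(x,a)\Big) \ ,
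\end{equation*}
and $V^\sigma_{i+1} = V^-_{i+1}$ wherever $\Delta_{i+1} = 0$.
If $\sigma$ agrees with $\pi$ from time $N$ onward, backward induction therefore gives
\begin{equation}\label{game}
V^\sigma_t(s) = V^-_t(s) + \Delta_t(s)\,\widetilde{\E}^\sigma[Y] \ .
\end{equation}
Moreover, $(J_{i+1}\Delta_{i+1})(x,a) \le \Delta_i(x)$ for all $x, a$, so states with $\Delta_i(x) = 0$ contribute nothing to $\omega_{i+1}$.
Forward induction then gives
\begin{equation}\label{occ}
\omega_i(x) = \Delta_t(s)\,\widetilde P^\pi\big(\text{the process visits } (i,x)\big) \ .
\end{equation}

\textit{Step 3: positive policies.}
Suppose that all action probabilities of $\pi$ and $\pi'$ at times $t, \ldots, N-1$ are positive.
Let $w_i = \pi'_i(a_i|s_i)/\pi_i(a_i|s_i)$ if the auxiliary process selects an action at time $i$, and let $w_i = 1$ otherwise.
Under $\widetilde P^\pi$, each $w_i$ has conditional mean $1$ given the history before $a_i$.
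The likelihood ratios of $\widetilde P^{\pi'}$ and $\widetilde P^{\pi^{(i)}}$ with respect to $\widetilde P^\pi$ are $\prod_i w_i$ and $w_i$, respectively.
By Lemma \ref{lem:hybrid} and Equation \eqref{game},
\begin{equation*}
\Err = \Delta_t(s)\,\widetilde{\E}^\pi[YX] \ , \qquad X = \prod_{i=t}^{N-1} w_i - 1 - \sum_{i=t}^{N-1}(w_i - 1) \ .
\end{equation*}
Since $\widetilde{\E}^\pi[X] = 0$ and $0 \le Y \le 1$, we have $|\widetilde{\E}^\pi[YX]| \le \widetilde{\E}^\pi[X^+]$.
Now take expectations in Lemma \ref{lem:path}.
The sample space is finite and the terms containing $\theta_k$ have mean zero, so by Equation \eqref{occ},
\begin{equation*}
|\Err| \le C_f\,\Delta_t(s)\,\widetilde{\E}^\pi\Big[\sum_{i=t}^{N-1} f(w_i)\Big] = C_f\sum_{i,x}\omega_i(x)\,d_i(x) = C_fB_f \ .
\end{equation*}

\textit{Step 4: general policies.}
Suppose first that every $d_i(x)$ is finite.
At times $t, \ldots, N-1$, mix both policies with the uniform distribution, with weight $\varepsilon$.
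By joint convexity, no $d_i(x)$ increases.
Apply Step 3 and let $\varepsilon \to 0$, using the continuity of $\Err$ and $\omega_i(x)$.

In general, $B_f < \infty$ implies that $d_i(x) = \infty$ only where $\omega_i(x) = 0$.
Mix with the uniform distribution only at those pairs $(i,x)$.
By Equation \eqref{occ}, they are not visited under $\widetilde P^\pi$, so the weights $\omega$ and the sum $B_f$ are unchanged.
All divergences are now finite, and the previous paragraph applies.
Let $\varepsilon \to 0$ once more. $\blacksquare$

\begin{restated}{Theorem \ref{thm:sharp}}
For admissible $f$ and $C < C_f$, some finite-horizon NVMDP with two states and two actions has policies with $0 < B_f < \infty$ and $\Err < -CB_f$.
\end{restated}

\noindent\textbf{Proof:}
Negating the rewards changes the sign of $\Err$ and preserves $B_f$.
It is therefore enough to make $\Err/(C_fB_f)$ arbitrarily close to $1$.

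Consider an $n$-step task with states \textit{in} and \textit{out} and actions \textit{stay} and \textit{quit}.
The agent starts \textit{in}, and quitting moves it permanently to \textit{out}.
The reward is $1$ if it stays at all $n$ steps, and $0$ otherwise.
Thus $\Delta_i(\textit{in}) = 1$ and $\Delta_i(\textit{out}) = 0$ for $i < n$.
Fix $L > 0$ and let $\varepsilon = L/n < 1$.
At time $i$ in state \textit{in}, $\pi$ quits with probability $\varepsilon$ and $\pi'$ quits with probability $\varepsilon y_i$, where $y_i \in [0,1)$.
The policies agree elsewhere.
By Lemma \ref{lem:hybrid},
\begin{equation}\label{chain}
V^\pi_0 = (1-\varepsilon)^n \ , \qquad V^{\pi'}_0 = \prod_{i<n}(1 - \varepsilon y_i) \ , \qquad
D = (1-\varepsilon)^{n-1}\sum_{i<n}\varepsilon(1 - y_i) \le L(1-\varepsilon)^{n-1} \ .
\end{equation}

For total variation, take $y_i = 0$.
Then $B_f = \sum_{i<n}(1-\varepsilon)^i\varepsilon \le 1$, while $\Err \to 1 - (1+L)e^{-L}$ as $n \to \infty$.
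Letting $L \to \infty$ settles this case.

Under Assumption \ref{asm:f}, use $c$, $g$ and $y(\cdot)$ as defined above.
Fix $v_0 \in (0,1)$, and put $\lambda = g(v_0)$, $\eta(\tau) = y(\lambda e^\tau)$ and $y_i = \eta(i\varepsilon)$.
The functions $\eta$ and $c \circ \eta$ are continuous and finite on $[0,L]$.
(If $\eta$ reaches $0$, then $g$ is bounded and $c(0) < \infty$.)
Hence, as $n \to \infty$,
\begin{equation*}
C_fB_f = \sum_{i<n}(1-\varepsilon)^i\Big(\varepsilon\,c(y_i) + (1-\varepsilon)\,c\Big(\frac{1 - \varepsilon y_i}{1-\varepsilon}\Big)\Big) \longrightarrow \int_0^L e^{-\tau}c(\eta(\tau))\,d\tau \ ,
\end{equation*}
because the second term in each summand is $O(\varepsilon^2)$, uniformly in $i$.
By Equation \eqref{chain},
\begin{equation*}
\liminf_{n \to \infty}\Err \ge \exp\Big(-\int_0^\infty \eta(\tau)\,d\tau\Big) - (1+L)e^{-L} \ .
\end{equation*}

We have $\eta \le v_0$, and for $0 < v < v_0$, $\eta(\tau) > v$ holds exactly when $\tau < \log(g(v)/\lambda)$.
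Also, $c(\eta) = c(v_0) + \int_\eta^{v_0} g(v)\,dv$.
By Tonelli's theorem,
\begin{align*}
\int_0^\infty \eta(\tau)\,d\tau &= \int_0^{v_0}\log\frac{g(v)}{\lambda}\,dv \ , \\
\int_0^\infty e^{-\tau}c(\eta(\tau))\,d\tau &= c(v_0) + \int_0^{v_0} g(v)\,\frac{\lambda}{g(v)}\,dv = c(v_0) + \lambda v_0 \le \lambda \ ,
\end{align*}
where the last step uses $c(v_0) = \int_{v_0}^1 g \le \lambda(1 - v_0)$.
Consequently,
\begin{equation*}
\liminf_{L \to \infty}\ \liminf_{n \to \infty}\ \frac{\Err}{C_fB_f} \ge \lambda^{v_0 - 1}\exp\Big(-\int_0^{v_0}\log g(v)\,dv\Big) \ .
\end{equation*}
As $v_0 \to 1$, we have $\lambda \sim \kappa(1 - v_0)$, so the first factor tends to $1$.
The second factor tends to $1$ by Equation \eqref{normal}. $\blacksquare$

\begin{restated}{Theorem \ref{thm:minimal}}
If $\Err \ge -B_\varphi$ for all finite-horizon NVMDPs with action space $A$ and all pairs of policies, then $\varphi(p,q) \ge H^2(p,q)/21$.
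\end{restated}

\noindent\textbf{Proof:}
Assume $p \ne q$ and write $H^2 = H^2(p,q) \le 2$.
Let $n = \lceil 2/H^2 \rceil$, so that $n \le 4/H^2$.
For the product laws $p^n, q^n$ on $A^n$,
\begin{equation*}
\TV(p^n, q^n) \ge 1 - \sum_{u \in A^n}\sqrt{p^n(u)q^n(u)} = 1 - (1 - H^2/2)^n \ge 1 - e^{-1} \ .
\end{equation*}
Choose $U \subseteq A^n$ with $q^n(U) - p^n(U) = \TV(p^n,q^n)$, and let $\psi = \mathbf{1}_U - p^n(U)$.

Consider $2n$ undiscounted steps, with the history of actions as the state and the final reward
$-\psi(a_0, \ldots, a_{n-1})\,\psi(a_n, \ldots, a_{2n-1})$.
This reward lies in an interval of length $\max\{p^n(U), 1 - p^n(U)\} \le 1$, so $\Delta_i(s_i) \le 1$.
Let $\pi$ always use $p$, and let $\pi'$ always use $q$.
Under $\pi$ and under each $\pi^{(i)}$, the two factors are independent and at least one has mean zero.
Thus $V^\pi_0 = D = 0$ and $\Err = -\TV(p^n,q^n)^2$.
The hypothesis gives
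\begin{equation*}
(1 - e^{-1})^2 \le B_\varphi \le 2n\,\varphi(p,q) \le 8\,\varphi(p,q)/H^2 \ ,
\end{equation*}
and $(1 - e^{-1})^2/8 > 1/21$. $\blacksquare$

\begin{restated}{Lemma \ref{lem:affine}}
If $F$ is affine in each of $n$ sub-policies, with values in an interval of length $L$, and all TV distances are at most $\alpha \le 1$, then Inequality \eqref{affine} holds.
\end{restated}

\noindent\textbf{Proof:}
The case $\alpha = 0$ is trivial.
At every state, $\min\{\pi_i, \pi'_i\}$ has mass at least $1-\alpha$.
Removing a common part of mass exactly $1-\alpha$ gives sub-policies $\nu^0_i, \nu^1_i, \nu^2_i$ with
\begin{equation*}
\pi_i = (1-\alpha)\nu^0_i + \alpha\nu^1_i \ , \qquad \pi'_i = (1-\alpha)\nu^0_i + \alpha\nu^2_i \ .
\end{equation*}
Expand $F(\pi') + (n-1)F(\pi) - \sum_i F(\pi^{(i)})$ as $\sum_{u \in \{0,1,2\}^n}\mu(u)F(\nu^{u_1}_1, \ldots, \nu^{u_n}_n)$.
Suppose that $u$ has $k$ ones and $j$ twos.
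Apart from the common factor $\alpha^{k+j}(1-\alpha)^{n-k-j}$, its coefficient is $\mathbf{1}\{k=0\}$ in $F(\pi')$, $\mathbf{1}\{j=0\}$ in $F(\pi)$, and $(n-k)\mathbf{1}\{j=0\} + \mathbf{1}\{j=1\}$ in $\sum_i F(\pi^{(i)})$.
Thus
\begin{equation*}
\mu(u) = \alpha^{k+j}(1-\alpha)^{n-k-j}\big(\mathbf{1}\{k=0\} + (k-1)\mathbf{1}\{j=0\} - \mathbf{1}\{j=1\}\big) \ .
\end{equation*}
The last factor equals $-1$ if $j = 1$ and $k \ge 1$, and is non-negative otherwise.
The total negative mass is therefore $n\alpha(1 - (1-\alpha)^{n-1})$.
Taking $F$ constant shows that $\sum_u\mu(u) = 0$, so the positive mass is the same.
Hence the expansion is at most $L$ times this mass in absolute value. $\blacksquare$

\begin{restated}{Theorem \ref{thm:tv}}
If $\alpha_t(\pi,\pi') \le \alpha \le 1$, then $|\Err| \le 2R_B\Gamma_B^2\alpha\big(1 - (1 + (\Gamma_B-1)\alpha)^{-2}\big)$.
Equality is attained in a classic MDP with six states and three actions.
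\end{restated}

\noindent\textbf{Proof:}
With $h_i$ and $\beta$ from Lemma \ref{lem:basic}, define
\begin{equation*}
\widehat p_i(x'|x,a) = \frac{J_{i+1}(x,a,x')h_{i+1}(x')}{h_i(x)} \ , \quad
\ell_i(x,a) = \sum_{x'}\widehat p_i(x'|x,a) \ , \quad
\widehat r_i(x,a) = \frac{\bar r_i(x,a)}{h_i(x)(1 - \ell_i(x,a))} \ .
\end{equation*}
Since $\ell_i \le 1 - 1/h_i \le \beta$, we have $|\widehat r_i| \le R_B$.

Construct an MDP with fixed discount rate $\beta$ on $S$ and two absorbing states, which pay $R_B$ and $-R_B$ per step whatever the action.
At $(i,x,a)$, it pays $\widehat r_i(x,a)$ and moves to $x' \in S$ with probability $\widehat p_i(x'|x,a)/\beta$.
With the remaining probability $1 - \ell_i(x,a)/\beta$, it enters an absorbing state, chosen at random so that the mean reward per step there is $\widehat r_i(x,a)$.
Let $v_i$ be $1-\beta$ times the value of a policy $\sigma$ in this MDP.
Since $(1-\beta)\widehat r_i + (\beta - \ell_i)\widehat r_i = \bar r_i/h_i$, for $x \in S$ we have
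\begin{equation*}
v_i(x) = \sum_a \sigma_i(a|x)\Big(\frac{\bar r_i(x,a)}{h_i(x)} + \sum_{x' \in S}\widehat p_i(x'|x,a)\,v_{i+1}(x')\Big) \ .
\end{equation*}
The functions $V^\sigma_i/h_i$ satisfy the same recursion, and bounded solutions are unique because $\ell_i \le \beta < 1$.
Therefore
\begin{equation*}
V^\sigma_t(s) = \frac{h_t(s)}{\Gamma_B}\sum_{n \ge 1}\beta^{n-1}F_n(\sigma_t, \ldots, \sigma_{t+n-1}) \ ,
\end{equation*}
where $F_n \in [-R_B, R_B]$ is the expected $n$-th reward in the new MDP.
Each $F_n$ is affine in each sub-policy.
Substitute this expression into Lemma \ref{lem:hybrid}; the sums may be exchanged since $\sum_n n\beta^{n-1} < \infty$.
By Lemma \ref{lem:affine} and $h_t(s) \le \Gamma_B$,
\begin{equation}\label{series}
|\Err| \le 2R_B\sum_{n \ge 1}\beta^{n-1}n\alpha\big(1 - (1-\alpha)^{n-1}\big)
= 2R_B\alpha\Big(\frac{1}{(1-\beta)^2} - \frac{1}{(1 - \beta + \beta\alpha)^2}\Big) \ .
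\end{equation}
Substituting $\beta = 1 - 1/\Gamma_B$ gives Inequality \eqref{tv}.

For equality, take $\gamma = \beta$, actions $\{0,1,2\}$, and the policies $\pi = (1-\alpha, \alpha, 0)$ and $\pi' = (1-\alpha, 0, \alpha)$ at every state.
The state records whether action $1$ has been used, and whether action $2$ has been used zero, one, or more times.
Initially no action has been used.
Call a state \textit{marked} if action $1$ has been used and action $2$ has been used exactly once.
A transition pays $-R_B$ if it ends in the marked state, and $R_B$ otherwise.

Neither $\pi$ nor $\pi'$ reaches the marked state, so $V^{\pi'}_0 = V^\pi_0$.
Under $\pi^{(i)}$, the state after $n$ actions is marked with probability $\alpha(1 - (1-\alpha)^{n-1})$ if $i < n$, and with probability $0$ otherwise.
By Lemma \ref{lem:hybrid}, $\Err = -D$ equals the right-hand side of Inequality \eqref{series}. $\blacksquare$

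\begin{restated}{Corollary \ref{cor:classic}}
In a classic MDP with rewards in $[0,1]$, Inequality \eqref{classic} holds.
For either sign of the error, no constant smaller than $C_f$ works for all $\gamma < 1$.
\end{restated}

\noindent\textbf{Proof:}
The inequality is Theorem \ref{thm:main} with $\Gamma_{0,i} = \gamma^i$ and $\Delta_i \le 1/(1-\gamma)$.

For optimality, fix an $n$-step task from the proof of Theorem \ref{thm:sharp}, with error $\Err^*$ and accumulated divergence $B^*_f$.
Make it stationary by using states $0, \ldots, n$ and \textit{out}, where staying moves the agent from $i$ to $i+1$.
The states $n$ and \textit{out} are absorbing, and the policies agree there.
State $n$ pays $1$ per step, and all other rewards are $0$.
Then $(1-\gamma)\Err = \gamma^n\Err^*$, while $(1-\gamma)^{-1}\E_{\rho^\pi}[d_f] \le B^*_f$.
Let $\gamma \to 1$, and recall that $\Err^*/B^*_f$ can be arbitrarily close to $C_f$.
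Replacing each reward $r$ by $1-r$ gives the other sign. $\blacksquare$

\begin{restated}{Corollary \ref{cor:finite}}
In a $T$-step task:
(1) $|\Err| \le C_f\E^\pi[\sum_{i<T}d_f(\pi'_i\|\pi_i)]$.
(2) The worst case at TV radius $\alpha$ is $T\alpha(1 - (1-\alpha)^{T-1})$.
(3) At KL radius $\delta$, $|\Err| \le T\delta$, and $|\Err|/(T\delta)$ can tend to $\sqrt{2/(\pi e)}$.
\end{restated}

\noindent\textbf{Proof:}
Part (1) is Theorem \ref{thm:main} with $\Delta_i \le 1$.

The upper bound in part (2) is Lemma \ref{lem:affine} with $L = 1$.
It is attained by the six-state process above, with final reward $0$ in the marked state and $1$ elsewhere.

The upper bound in part (3) follows from part (1) and Table \ref{tbl}.
For the examples, take actions $\pm 1$, $\pi(a|x) = 1/2$ and $\pi'(a|x) = (1 + \varepsilon a)/2$.
Then $\delta = -\frac12\log(1-\varepsilon^2) \sim \varepsilon^2/2$.
Let the state be the running sum of the actions, let $M = \sum_{i<T}a_i$, and let the reward be $Y = \mathbf{1}\{M^2 > T\}$.
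For fixed $T$, Lemma \ref{lem:hybrid} gives
\begin{equation*}
\Err = \E^\pi\Big[Y\Big(\prod_{i<T}(1 + \varepsilon a_i) - 1 - \varepsilon M\Big)\Big] = \frac{\varepsilon^2}{2}\E^\pi\big[(M^2 - T)^+\big] + O(\varepsilon^3) \ .
\end{equation*}
Thus $\Err/(T\delta) \to \E^\pi[(M^2/T - 1)^+]$ as $\varepsilon \to 0$.
By the central limit theorem and $\E^\pi[M^4] \le 3T^2$, this tends to $\E[(\xi^2 - 1)^+] = \sqrt{2/(\pi e)}$ as $T \to \infty$, where $\xi$ is standard normal. $\blacksquare$


\end{document}
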